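# Almost Sure Convergence of the k-NN Regression Estimate for Unbounded Responses under Mixing: Necessary and Sufficient Conditions on k

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider stationary data with strong mixing coefficients $O(n^{-\rho})$, an arbitrary design distribution, and a response with a finite $p$-th moment. For every $\rho>0$ and $1\le r\le p<\infty$, we determine exactly which sequences $k\to\infty$, $k/n\to0$ make the $L_r$ error of the k-nearest neighbor estimate tend to zero almost surely. We also give the exact condition for convergence in probability. The two conditions differ only when $p=r=1$. In that case, for regularly growing $k$, the thresholds are $n^{1/(1+\rho)}(\log\log n)^{\rho/(1+\rho)}$ and $n^{1/(1+\rho)}$ respectively. All the conditions remain necessary for β-mixing data.

**Keywords:** Nonparametric regression, strong mixing, k-nearest neighbor estimator, unbounded response, almost sure convergence.

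## Introduction.

Nonparametric regression estimates a conditional mean without a model for its shape, and the k-nearest neighbor (k-NN) method does so by averaging the responses of the $k$ closest observations. For i.i.d. data, Stone (1977) proved $L_r$ consistency whenever $E|Y|^r<\infty$, $k\to\infty$ and $k/n\to0$. Devroye et al. (1994) proved almost sure $L_1$ convergence for bounded $Y$, and for integrable $Y$ if also $k/\log n\to\infty$. Györfi et al. (2026) showed that unbounded responses can destroy consistency for i.i.d. data in metric spaces where classification is consistent.

Under mixing, Boente and Fraiman (1989) and Lu and Cheng (1998) obtained strong consistency of nearest neighbor kernel estimates. Irle (1997) and Walk (2010) gave further sufficient conditions for local averaging estimates. Gao et al. (2026) studied the k-NN radius, and Lovas and Tukora (2026) treated heavy tails with a median-of-means kernel estimate.

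The closest work is that of Al-shakh, Deribati and Younso (2022). They state almost sure $L_1$ convergence when $Y$ is bounded, $X$ has a density, $\beta(n)=O(n^{-\rho})$ with $\rho>1$, $k/n\to0$ and $k/\sqrt n\to\infty$. They also require integers $q_n$ with $n/(q_n\log n)\to\infty$ and $\sum_n n\beta(q_n)/k_n<\infty$.

**STUDY PROBLEM:**

Dependent observations may cluster and leave gaps. A few large responses inside a gap are then neighbors of many queries. To our knowledge, the number of neighbors needed to overcome this effect has not been determined.

**OBJECTIVES:**

We find this number for every polynomial mixing rate, every moment assumption and every $L_r$ error, including all boundary cases. No density, smoothness or monotonicity of $k$ is assumed.

## MATERIAL AND METHODS.

## 1. Nearest Neighbor Regression estimate:

Let $(X_i,Y_i)_{i\ge1}$ be a strictly stationary sequence of copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X$ and $m(x)=E(Y\mid X=x)$. Throughout, $1\le k=k_n\le n$ and

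$$k_n\to\infty,\qquad k_n/n\to0.\tag{1.1}$$

Following Devroye et al. (1994), we break ties with an auxiliary coordinate. Let $U_i$ be i.i.d. uniform on $[0,1]$ and independent of the data, and let $\nu$ be the law of $Z_i=(X_i,U_i)$. For a query $z=(x,u)$, order the first $n$ observations lexicographically by $(\|X_i-x\|,|U_i-u|,i)$. Let $\mathcal N_n(z)$ be the set of the first $k$ indices in this order, and put

$$m_n(z)=\frac1k\sum_{i\in\mathcal N_n(z)}Y_i,\qquad J_{n,r}=\int|m_n(z)-m(x)|^r\,\nu(dz).$$

If $X$ has a density, the proofs apply to any measurable tie-breaking rule. With ties broken by indices, $J_{n,1}$ is the error studied by Al-shakh et al. (2022).

## 2. Mixing conditions.

Let $\mathcal F_a^b$ be generated by the observations with indices from $a$ to $b$, and put

$$\alpha(n)=\sup_l\sup_{A\in\mathcal F_1^l,\,B\in\mathcal F_{l+n}^\infty}|P(A\cap B)-P(A)P(B)|,\qquad \beta(n)=\sup_l E\sup_{B\in\mathcal F_{l+n}^\infty}|P(B\mid\mathcal F_1^l)-P(B)|.$$

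Our assumption is that, for some $\rho>0$,

$$\alpha(n)=O(n^{-\rho}).\tag{2.1}$$

Our counterexamples satisfy the stronger condition

$$\beta(n)=O(n^{-\rho}).\tag{2.2}$$

Adjoining the $U_i$ does not change $\alpha(n)$ (Bradley (2005), Theorem 5.1), so we include them in $\mathcal F_a^b$. Condition (2.1) implies ergodicity. We write

$$\theta=\frac{\rho}{1+\rho},\qquad\text{so that}\qquad \frac1\theta=1+\frac1\rho,\qquad(1-\theta)\rho=\theta<\rho.$$

The positive constants $c,C$ may change from line to line. They depend only on $d,\rho$, the constant in (2.1), the exponents $p,r$ and the sequence $(k_n)$.

## 3. Preliminary Definitions and lemmas:

**Definition 1: Rank.** The rank of $z'=(x',u')$ seen from $z=(x,u)$ is

$$R(z,z')=P\{(\|X_1-x\|,|U_1-u|)\le_{\rm lex}(\|x'-x\|,|u'-u|)\}.$$

The only property of $\mathcal N_n(z)$ used in the upper bounds is that it consists of $k$ indices with the smallest ranks $R(z,Z_i)$.

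**Definition 2: Local sums.** For a Borel function $f:\mathbb R\to[0,1]$ and $0<a\le1$, put $m^f(x)=E(f(Y)\mid X=x)$ and

$$S_I(z)=\sum_{i\in I}f(Y_i)1_{\{R(z,Z_i)\le a\}},\qquad W_n(z,a)=\frac{S_{[1,n]}(z)}{na},\qquad w_a(z)=EW_n(z,a).$$

**Definition 3: Deficient queries.** Let $N=2^j$ and $\delta=N^{-\theta}$. A *level* is a number $a\in\{1,1/2,\dots,1/N\}$. For a level $a$ write

$$t=Na,\qquad\sigma=a/\delta,\qquad\text{so that}\qquad t^{-\rho}=\delta\sigma^{-\rho}.$$

Put $\rho'=(\rho+\theta)/2$, and fix $0<c_1\le1/20$ with $8c_1\rho<(\rho-\rho')\log2$. Given an interval $I$ of $N/4$ indices, define

$$\Delta_a=\big\{z:\#\{i\in I:R(z,Z_i)\le a\}<c_1t/4\big\},\qquad G_a=\nu(\Delta_a).$$

A *dyadic* number means one of $1,2,4,\dots$. For large $j$, let $M_0$ be the dyadic number in $[(\log j)^2,2(\log j)^2)$.

**Lemma 3.1:** Let $F,G$ be bounded random elements of a separable Hilbert space, measurable for $\mathcal F_1^l$ and $\mathcal F_{l+q}^\infty$ respectively. Then, with an absolute constant $C$,

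$$|E\langle F,G\rangle-\langle EF,EG\rangle|\le C\alpha(q)\|F\|_\infty\|G\|_\infty.$$

This is due to Dehling and Philipp (1982). For real $G$ it implies $E|E(G\mid\mathcal F_1^l)-EG|\le C\alpha(q)\|G\|_\infty$.

The remaining lemmas are proved in Section 5.

**Lemma 3.2:**

1. For every $z$, $R(z,Z_1)$ is uniform on $[0,1]$. In particular $0\le w_a\le1$.
2. There is $\gamma=\gamma(d)$ such that $\nu\{z:R(z,z')\le a\}\le\gamma a$ for all $z'$ and $a>0$.
3. $w_a\to m^f$ in $L_1(\nu)$ as $a\to0$.

**Lemma 3.3:** Assume (2.1). For $0<\varepsilon<1$ and $\lambda\in\{1,2\}$, the set

$$\{z:|Ee^{-\lambda W_n(z,a)}-e^{-\lambda w_a(z)}|>\varepsilon\}$$

has $\nu$-measure at most $C_\varepsilon(na)^{-\rho}$. It is empty if $a\ge C_\varepsilon n^{-\theta}$.

**Lemma 3.4:** Assume (2.1). Let $B$ be a nonrandom set with $\nu(B)\le b$. Let $h,\lambda$ be nonrandom measurable functions with $|h|\le1$ and $0\le\lambda\le\Lambda$, where $\Lambda\ge1$. Then $F=\int_Bh(z)e^{-\lambda(z)W_n(z,a)}\nu(dz)$ satisfies

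$$E|F-EF|\le C\Lambda b\big(n^{-c}+(bn^\theta)^{-1/2}\big).$$

**Lemma 3.5:** Assume (2.1). There are constants $C_1,C_2$ such that the following hold for all large $j$ and all levels $a$.

1. For every $z$, $P(z\in\Delta_a)\le Ce^{-c\sigma^{1/\theta}}+CN^{-\rho'}$. Also $EG_a\le Ct^{-\rho}+CN^{-\rho'}$.
2. Let $L_a$ be the least dyadic $M$ with $G_a\le C_1(M/t)^\rho$. If $\sigma\le j$, then $P(L_a>M)\le Ce^{-M/4}$ for dyadic $M\le M_0$.
3. If $\sigma\le2^{-\sqrt j}$, then $P(G_a>C_2t^{-\rho})\le Cj^{-3}$.

## 4. Main results.

Denote

$$K_j=\min_{2^j\le n<2^{j+1}}k_n,\qquad\kappa_j=K_j\,2^{-j(1-\theta)}.$$

**Theorem:** Let $\rho>0$, $1\le r\le p<\infty$ and $s=p/r$, and assume (1.1). Then

$$J_{n,r}\to0\quad\text{with probability one}$$

for every strictly stationary sequence satisfying (2.1) and $E|Y|^p<\infty$ **if and only if** the applicable condition below holds.

**(a)** If $s>1+1/\rho$: no further condition.

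**(b)** If $s=1+1/\rho$: $\ \liminf_n k_n/(\log n)^{1/\rho}>0$.

**(c)** If $s<1+1/\rho$ and $p>1$: $\ \liminf_n k_n/n^{1-s\theta}>0$.

**(d)** If $p=r=1$: $\ \liminf_n k_n/n^{1-\theta}>0$ and, for some $A>0$,

$$\sup_{J\ge1}\ \sum_{j=J}^{2J}\exp\big(-A\kappa_j^{1/\theta}\big)<\infty.\tag{4.1}$$

The same conditions with (4.1) omitted are necessary and sufficient for convergence in probability.

When a condition fails, there is a counterexample satisfying (2.2), for which $\limsup_nJ_{n,r}=\infty$ with positive probability. For $d=1$, its design has a density.

**Corollary:** In case (d), the condition

$$\liminf_n\frac{k_n}{n^{1/(1+\rho)}(\log\log n)^{\rho/(1+\rho)}}>0\tag{4.2}$$

is sufficient for almost sure convergence. It is also necessary if $k_n/n^{1-\theta}$ lies within constant factors of a nondecreasing sequence.

If $\rho>1$ and $k/\sqrt n\to\infty$, then (4.2) holds. Hence the conclusion of Al-shakh et al. (2022) extends to every integrable response, every design and α-mixing, without their conditions on $q_n$. For bounded responses, case (a) also removes the restrictions $\rho>1$ and $k/\sqrt n\to\infty$.

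## 5. Proof:

### Proofs of the lemmas

**Proof of Lemma 3.2.** Let $F$ be the distribution function of $D=\|X_1-x\|$. Then $R(z,Z_1)=F(D-)+U'(F(D)-F(D-))$, where $U'$ is uniform and independent of $D$. This is the randomized probability integral transform, which gives part 1.

For part 2 we use the cone argument of Stone (1977) and Devroye and Györfi (1985). Cover $\mathbb R^d\setminus\{x'\}$ by $\gamma_d$ cones with apex $x'$, within each of which all angles are less than $\pi/3$. Suppose $x$ lies in such a cone and $R((x,u),z')\le a$. The part of the cone within distance $\|x-x'\|$ of $x'$ lies in the open ball with center $x$ and radius $\|x-x'\|$, so it has mass at most $a$. These parts are nested and cover all such $x$. Hence each cone contributes at most $a$. If $x=x'$, then $R(z,z')\ge\mu(\{x'\})|u-u'|$, so these queries contribute at most $2a$.

For part 3, consider the operator $g\mapsto a^{-1}E[g(X_1)1_{\{R(\cdot,Z_1)\le a\}}]$, which maps $m^f$ to $w_a$. By part 2 its norm from $L_1(\mu)$ to $L_1(\nu)$ is at most $\gamma$. If $g$ is bounded and continuous and $x\in\operatorname{supp}\mu$, its value at $z$ tends to $g(x)$, since it averages $g$ over points whose distance to $x$ tends uniformly to zero. Such functions are dense in $L_1(\mu)$. ∎

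**Proof of Lemma 3.3.** We use Cantor-like blocks, a device of Merlevède, Peligrad and Rio (2009). Put $t=na$ and $\eta=\varepsilon/28$. By enlarging $C_\varepsilon$ we may assume $\eta^2t\ge2$. Choose $L$ with $h=n2^{-L}\in(\eta t/2,\eta t]$, and set

$$\ell=\lfloor(1-2\eta)h\rfloor,\quad g_l=\lfloor\eta h2^{l/2}\rfloor,\quad I_0=[1,\ell],\quad I_{l+1}=I_l\cup(I_l+\max I_l+g_l).$$

Then $\max I_L=2^L\ell+\sum_{l<L}2^{L-1-l}g_l\le n$ and $|I_L|\ge(1-3\eta)n$. Also $\sum_l\alpha(g_l)\le C_\varepsilon t^{-\rho}$.

Let $\psi_l(z)=E\exp(-\lambda S_{I_l}(z)/t)$. Removing the indices outside $I_L$ gives $|Ee^{-\lambda W_n}-\psi_L|\le6\eta$.

The variable $\xi=\lambda S_{I_0}/t$ lies in $[0,2\eta]$ and has mean $\lambda\ell w_a/n\le2^{1-L}$. Both $\psi_0$ and $e^{-E\xi}$ lie in $[1-E\xi,\,1-E\xi+\eta E\xi]$. Therefore $|\psi_0^{2^L}-e^{-\lambda w_a}|\le2\eta+6\eta$.

Put $e_l=\psi_{l+1}-\psi_l^2$. Telescoping gives

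$$|\psi_L-\psi_0^{2^L}|\le e:=\sum_{l<L}2^{L-1-l}|e_l|.$$

Here $e_l(z)$ is the covariance of $F(z)=1-\exp(-\lambda S_{I_l}(z)/t)$ and its translate $F'(z)$. By Lemma 3.2, $\int F^2d\nu\le\int F\,d\nu\le2\gamma2^{l-L}$, and likewise for $F'$. Lemma 3.1 in $L_2(\nu)$, applied to $F\operatorname{sign}(e_l)$ and $F'$, gives $\int|e_l|\,d\nu\le C2^{l-L}\alpha(g_l)$. Thus $\int e\,d\nu\le C_\varepsilon t^{-\rho}$.

The scalar form of Lemma 3.1 gives, for every $z$,

$$e(z)\le C_\varepsilon2^Lt^{-\rho}\le C_\varepsilon t^{-\rho}/a=C_\varepsilon(an^\theta)^{-1-\rho}.$$

The set in the lemma is contained in $\{e>\varepsilon/2\}$, so both assertions follow. ∎

**Proof of Lemma 3.4.** Since $|F|\le b$, we may assume $n$ is large. Put

$$M=\lfloor n^{\rho/(3+2\rho)}\rfloor,\qquad g=\lfloor n/M^2\rfloor,\qquad\ell=\lfloor n/M\rfloor-g.$$

Take successive blocks $I_1,\dots,I_M\subset[1,n]$ of length $\ell$, separated by $g$ indices. At most $2n/M$ indices are omitted. With $\xi_l(z)=\exp(-\lambda(z)S_{I_l}(z)/(na))$ and $\bar\xi=E\xi_l$, it follows that

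$$E\Big|F-\int_Bh\,\xi_1\cdots\xi_M\,d\nu\Big|\le2\Lambda b/M.$$

The last integral equals $\int_Bh\bar\xi^Md\nu+\sum_lD_l$, where

$$D_l=\int_Bh\,\xi_1\cdots\xi_{l-1}(\xi_l-\bar\xi)\bar\xi^{M-l}d\nu,\qquad|D_l|\le b.$$

For $l'<l$, apply Lemma 3.1 at each $z$ to $D_{l'}\xi_1\cdots\xi_{l-1}$ and $\xi_l$. This gives $|ED_{l'}D_l|\le Cb^2\alpha(g)$. All cross terms together are at most $Cb^2M^2\alpha(g)\le Cb^2/M$.

For the diagonal terms, put $\varphi(z')=a^{-1}\nu\{z\in B:R(z,z')\le a\}$ and $\Phi=\sum_{i\in I_l}\varphi(Z_i)$. By Lemma 3.2, $0\le\varphi\le\gamma$ and $E\varphi(Z_1)\le b$. From $|\xi_l-\bar\xi|\le(1-\xi_l)+(1-\bar\xi)$ we get

$$|D_l|\le(\Lambda/n)\min(nb,\Phi+\ell b).$$

Let $q=\lceil n^{1-\theta}\rceil$ and write $\Phi=E\Phi+\Phi'+\Phi''$, where

$$\Phi'=\sum_{i\in I_l}\big(\varphi(Z_i)-E(\varphi(Z_i)\mid\mathcal F_1^{i-q})\big),$$

and the σ-field is trivial if $i\le q$. Terms at distance at least $q$ are orthogonal, so $E\Phi'^2\le Cq\ell b$. Lemma 3.1 gives $E|\Phi''|\le C\ell\alpha(q)$. Since $\min(nb,|\Phi''|)^2\le nb|\Phi''|$,

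$$\sum_lED_l^2\le\frac{C\Lambda^2M}{n^2}\big(\ell^2b^2+q\ell b+nb\ell\alpha(q)\big)\le C\Lambda^2b^2\Big(\frac1M+\frac1{bn^\theta}\Big).$$

Thus $F$ is within the stated $L_1$ distance of a constant. It is then within twice that distance of its mean. ∎

**Proof of Lemma 3.5.** Take $f=1$ and $W=4S_I/t$. Let $M^*$ be the dyadic number in $[2\rho j,4\rho j)$. For dyadic $M\le M^*$, call $z$ *$M$-regular* if $E\exp(-W_{N/(8M)}(z,a))\le1/2$. By Lemma 3.3 with $\varepsilon=1/10$,

$$\nu\{z\text{ is not }M\text{-regular}\}\le C(M/t)^\rho,\tag{5.1}$$

and every $z$ is $M$-regular if $M\le c\sigma^{1/\theta}$. Let $H(z)$ be the largest $M$ for which $z$ is $M$-regular, or $0$ if there is none. The function $H$ is nonrandom.

Cut $I$ into $2M$ equal blocks and keep every second one. For $M$-regular $z$, repeated use of Lemma 3.1 gives

$$Ee^{-2MW(z)}\le2^{-M}+CM\alpha(N/(8M)).$$

Define $\Psi=\exp(2H(c_1-W))$. Then $\Psi\ge1_{\Delta_a}$, and the choice of $c_1$ gives

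$$E\Psi(z)\le e^{-H(z)/2}+CN^{-\rho'}.$$

Since $H\ge\min(M^*,c\sigma^{1/\theta}-1)$ and $e^{-M^*/2}\le N^{-\rho}$, the first bound in part 1 follows.

If $H(z)=M'\in[1,M^*)$, then $z$ is not $2M'$-regular. If $H(z)=0$, it is not $1$-regular. Summing (5.1) over the values of $H$, we obtain

$$\int_{\{H\ge M\}}E\Psi\,d\nu\le Ct^{-\rho}e^{-M/4}+CN^{-\rho'}\qquad(0\le M\le M^*).\tag{5.2}$$

Taking $M=0$ completes part 1.

For dyadic $M\le M_0$, we have $G_a\le C(M/t)^\rho+\int_{\{H\ge M\}}\Psi\,d\nu$. If $\sigma\le j$, Markov's inequality and (5.2) give

$$P\Big(\int_{\{H\ge M\}}\Psi\,d\nu>t^{-\rho}\Big)\le Ce^{-M/4}+Cj^\rho N^{\theta-\rho'}\le Ce^{-M/4}.\tag{5.3}$$

This proves part 2.

For part 3, let $F=\int_{\{H<M_0\}}\Psi\,d\nu$. By (5.2), $EF\le Ct^{-\rho}$. Apply Lemma 3.4 to $e^{-M_0}F$, with $n=N/4$, $\Lambda=2M_0$ and $b=C(M_0/t)^\rho$. Since $bn^\theta\ge c\sigma^{-\rho}\ge c2^{\rho\sqrt j}$,

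$$P(F>EF+t^{-\rho})\le Ce^{M_0}M_0^{1+\rho}\big(N^{-c}+2^{-\rho\sqrt j/2}\big)\le Cj^{-3}.$$

Combine this with (5.3) for $M=M_0$. ∎

### Proof of theorem: sufficiency

Steps 1 and 2 follow the plan of Devroye et al. (1994): compare the estimate with an average over a neighborhood of fixed mass, and then truncate. Steps 3 to 6 control the large responses.

**Step 1. Bounded responses.** Fix $f$ as in Definition 2, and put

$$F(n,a)=\int\big(e^{-W_n(z,a)}-e^{-m^f(x)}\big)^2\nu(dz).$$

Expand the square. Lemmas 3.2 and 3.3 show that $EF(n,a)\to0$ when $a\to0$ and $na\to\infty$. Lemma 3.4 gives $E|F(n,a)-EF(n,a)|\le Cn^{-c}$.

Fix $\tau>1$ and consider the grid $n'=\lceil\tau^i\rceil$, $a'=\tau^{-l}\in[n'^{-2},1]$. There are $O(\log n')$ values of $a'$ for each $n'$, so the last bound is summable over the grid. Hence, almost surely, $\max_{a'}|F(n',a')-EF(n',a')|\to0$.

Choose adjacent grid values $n^-\le n\le n^+$ and $a^-\le k/n\le a^+$. Almost surely, $W_{n^\pm}(\cdot,a^\pm)\to m^f$ in $\nu$-measure. Moreover,

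$$(\tau^{-2}-o(1))\,W_{n^-}(\cdot,a^-)\le W_n(\cdot,k/n)\le(\tau^2+o(1))\,W_{n^+}(\cdot,a^+).$$

Letting $\tau\downarrow1$ along a sequence, we get $W_n(\cdot,k/n)\to m^f$ in $\nu$-measure, almost surely.

One of the sets $\mathcal N_n(z)$ and $\{i\le n:R(z,Z_i)\le k/n\}$ contains the other. Therefore

$$\Big|\frac1k\sum_{i\in\mathcal N_n(z)}f(Y_i)-W_n(z,k/n)\Big|\le\Big|\frac1k\#\{i\le n:R(z,Z_i)\le k/n\}-1\Big|.$$

The right side tends to zero in measure, by the case $f=1$. By bounded convergence and linearity, the estimate is almost surely $L_r$ consistent for every bounded function of $Y$.

**Step 2. Truncation.** For a nonnegative function $V$ of $Y$, put $T_nV(z)=k^{-1}\sum_{i\in\mathcal N_n(z)}V_i$. It suffices to prove

$$\limsup_n\|T_nV\|_{L_r(\nu)}\le C\|V\|_p\quad\text{almost surely},\tag{5.4}$$

with $C$ independent of $V$. Indeed, take $V=|Y|1_{\{|Y|>L\}}$. Step 1 and (5.4) give $\limsup J_{n,r}^{1/r}\le(C+1)\|V\|_p$, and we let $L\to\infty$. We may assume $y:=\|V\|_p>0$.

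For $1\le q\le r$, Jensen's inequality gives $(T_nV)^q\le T_n(V^q)$. So (5.4) for $(p/q,r/q)$ implies it for $(p,r)$, and this change preserves $s$. In cases (a) and (b) we may therefore assume $r=1$. In case (c) we may assume $1<p<1+1/\rho$: take $q=r$ if $p>r$, and $q$ slightly below $p$ if $p=r$.

**Step 3. Decomposition.** Let $N=2^j\le n<2N$ with $j$ large, and write $K=K_j$. Consider the two pairs of index intervals

$$(I,I')=\big((3N/4,N],\,[1,N/2]\big)\qquad\text{and}\qquad(I,I')=\big([1,N/4],\,(N/2,2N]\big).$$

In each pair, $I\subset[1,n]$, and $I$ and $I'$ are at distance at least $N/4$. The two sets $I'$ cover $[1,n]$. So it suffices to fix one pair and bound

$$T(z)=\frac1k\sum_{i\in\mathcal N_n(z)\cap I'}V_i.$$

We define $\Delta_a$ from $I$, which makes it nearly independent of the responses in $T$.

Fix a constant $A_0\ge4/c_1$, and let $a_0$ be the least level with $a_0\ge A_0k/N$. If $a\ge a_0$ and $z\notin\Delta_a$, then all neighbors of $z$ have rank at most $a$. Also $\Delta_1$ is empty. Considering the least level $a\ge a_0$ with $z\notin\Delta_a$, we see that every query is of at least one of three types:

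1. All its neighbors have rank at most $a_0$.
2. It belongs to $\Delta^*=\bigcup_{a>j\delta}\Delta_a$.
3. It belongs to $\Delta_a$, and all its neighbors have rank at most $2a$, for some level $a$ in $\mathcal A_j=\{a:A_0K/N\le a\le j\delta\}$.

By Jensen's inequality and Lemma 3.2, the integral of $T^p$ over queries of type 1 is at most $2A_0\gamma N^{-1}\sum_{i\le2N}V_i^p$. By the ergodic theorem this tends to $4A_0\gamma y^p$.

For type 2, Lemma 3.5(1) gives $E\nu(\Delta^*)\le CjN^{-\rho'}$, because $1/\theta>1$. As $\rho'>\theta$, it follows that $N^\theta\nu(\Delta^*)\to0$ almost surely. In all four cases $(N/K)^{1/s}\le CN^\theta$, so

$$\sup_zT(z)^r\le\Big(K^{-1}\sum_{i\le2N}V_i^p\Big)^{1/s}=O(N^\theta)\quad\text{almost surely}.$$

The contribution of type 2 therefore tends to zero.

For any thresholds $y_a>0$, possibly random, the $L_r$ norm of $T$ over queries of type 3 is at most

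$$Q_j=\sum_{a\in\mathcal A_j}\Big(y_aG_a^{1/r}+\Big\|\frac{1_{\Delta_a}}K\sum_{i\in I'}V_i1_{\{V_i>y_a\}}1_{\{R(\cdot,Z_i)\le2a\}}\Big\|_{L_r(\nu)}\Big).\tag{5.5}$$

It remains to choose the $y_a$ so that $\limsup Q_j\le Cy$. Sums over $a$ below run over $\mathcal A_j$. By Lemma 3.5 and the Borel–Cantelli lemma, almost surely for all large $j$ and all $a\in\mathcal A_j$,

$$L_a\le M_0,\qquad\text{and}\qquad G_a\le C_2t^{-\rho}\ \text{ if }\sigma\le2^{-\sqrt j}.\tag{5.6}$$

**Step 4. Cases (a) and (b).** Here $r=1$ and $\eta:=1/(p-1)\le\rho$. There are $O(\sqrt j)$ levels in $\mathcal A_j$ with $\sigma>2^{-\sqrt j}$. They satisfy $t\ge N^{(1-\theta)/2}$ and, by (5.6), $G_a\le C(\log j)^{2\rho}t^{-\rho}$. The other levels satisfy $G_a\le C_2t^{-\rho}$.

Hence $\sum_at^\eta G_a$ is eventually at most $C$ if $\eta<\rho$, and at most $Cj$ if $\eta=\rho$. Under (a) or (b), respectively, it is at most $CK^\eta$.

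Take $y_a=y(t/K)^\eta$. Lemma 3.2 and summation of a geometric series give

$$Q_j\le Cy+\frac{2\gamma}N\sum_{i\le2N}V_i\sum_a\frac tK1_{\{t/K<(V_i/y)^{p-1}\}}\le Cy+\frac{4\gamma y^{1-p}}N\sum_{i\le2N}V_i^p.$$

The ergodic theorem yields $\limsup Q_j\le Cy$.

**Step 5. Case (c).** Here $0<\rho(p-1)<1$ and $N/K\le C\delta^{-p/r}$. Fix a small $\varepsilon\in(0,1)$. For dyadic $M$ put

$$\omega_a=\min(\sigma,1/\sigma)^\varepsilon,\qquad g(a,M)=C_1\delta(M/\sigma)^\rho,\qquad y(a,M)=y\,\omega_a\,g(a,M)^{-1/r},$$

$$\Theta(a,M)=\frac{\min(a,g(a,M))^{1/r}}K\sum_{i\in I'}V_i1_{\{V_i>y(a,M)\}}.$$

We have $\sum_a\omega_a\le C$ and $G_a\le g(a,L_a)$. Take the random thresholds $y_a=y(a,L_a)$. Minkowski's inequality in (5.5), together with Lemma 3.2, gives

$$Q_j\le Cy+C\sum_a\Theta(a,L_a).\tag{5.7}$$

Let $\chi(v)=\min(v^\varepsilon,v^{1-p})$, with $\chi(0)=0$. For $v,v_0>0$,

$$v^{1-p}1_{\{v>v_0\}}\le\chi(v)\big(1+v_0^{-(p-1+\varepsilon)}\big).$$

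Apply this with $v=\delta^{1/r}V$ and $v_0=\delta^{1/r}y(a,M)$. With $e_j=E[V^p\chi(\delta^{1/r}V)]$ we get

$$E\Theta(a,M)\le C_y\,e_j\,\min\big(\sigma,(M/\sigma)^\rho\big)^{1/r}\Big(1+\omega_a^{-p}(M/\sigma)^{\rho(p-1+\varepsilon)/r}\Big).$$

The product of the last two factors is at most

$$2M^{\rho p}\sigma^{[1-\rho(p-1+\varepsilon)]/r-\varepsilon p}\quad\text{if }\sigma\le1,\qquad2M^{\rho(p+1)}\sigma^{-\rho/r+\varepsilon p}\quad\text{if }\sigma>1.$$

Since $\rho(p-1)<1$, we can choose $\varepsilon$, depending only on $\rho,p,r$, so that both are at most $2M^{\rho(p+1)}\omega_a$.

The event $\{L_a=M\}$ depends on the observations in $I$, and $\Theta(a,M)$ depends on those in $I'$. By Lemma 3.5(2), $P(L_a=M)\le Ce^{-M/8}$ for $M\le M_0$. Lemma 3.1 now gives

$$E\sum_a\sum_{M\le M_0}1_{\{L_a=M\}}\min(1,\Theta(a,M))\le C_ye_j+Cj^2N^{-\rho}.$$

The right side is summable in $j$, because $\sum_j\chi(2^{-j\theta/r}v)$ is bounded uniformly in $v$. By (5.6), $\sum_a\min(1,\Theta(a,L_a))\to0$ almost surely, and hence $\sum_a\Theta(a,L_a)\to0$. Then (5.7) gives $\limsup Q_j\le Cy$.

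**Step 6. Case (d).** Here $p=r=1$ and $\kappa_j\ge c$. Take $y_a=N^{\theta/2}$. On $\mathcal A_j$ we have $t\ge K\ge cN^{1-\theta}$, so Lemma 3.5(1) gives $E\sum_ay_aG_a\le CN^{-\theta/2}$. This part of (5.5) tends to zero almost surely.

By the ergodic theorem, almost surely for large $j$, $\max_{i\le2N}V_i\le N$ and $\sum_{i\le2N}V_i\le jN$. The rest of (5.5) is then equal to

$$Q_j'=\sum_a\int\frac{1_{\Delta_a}(z)}K\min\Big(jN,\sum_{i\in I'}V_i1_{\{N^{\theta/2}<V_i\le N\}}1_{\{R(z,Z_i)\le2a\}}\Big)\nu(dz).$$

Put $v_j=E[V1_{\{N^{\theta/2}<V\le N\}}]$. Apply Lemma 3.1 at each $z$, and then Lemmas 3.5(1) and 3.2. Since $Na/K=\sigma/\kappa_j$,

$$EQ_j'\le Cv_j\sum_a\sigma\big(e^{-c\sigma^{1/\theta}}+N^{-\rho'}\big)+Cj^2N^{\theta-\rho}.$$

On $\mathcal A_j$ we have $A_0\kappa_j\le\sigma\le j$, and the constant $c$ in the exponent does not depend on $A_0$. So for $A_0$ large enough,

$$EQ_j'\le Cv_j\exp(-A\kappa_j^{1/\theta})+CyjN^{-\rho'}+Cj^2N^{\theta-\rho}.\tag{5.8}$$

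For a fixed value of $V$, the indices $j$ with $2^{j\theta/2}<V\le2^j$ are covered by a bounded number of intervals $[J,2J]$. Thus (4.1) gives $\sum_jv_j\exp(-A\kappa_j^{1/\theta})\le C\,EV$. Therefore $Q_j\to0$ almost surely. This completes the proof of (5.4).

Without (4.1), inequality (5.8) still gives $EQ_j'\to0$, since $v_j\to0$. Then $Q_j\to0$ in probability, and Steps 1 to 3 give $J_{n,1}\to0$ in probability. ∎

### Proof of theorem: necessity

We take $d=1$. For larger $d$, append zero coordinates. Our process stays for a long time at points near zero, an idea used for Markov chains by Doukhan, Massart and Rio (1994). We then insert rare large responses into the gaps that it leaves.

**Step 1. The design.** Let $(\zeta_l)_{l\in\mathbb Z}$ be i.i.d. on $(0,1)$ with $P(\zeta_l\le x)=x^{1/\theta}$. Their density is $\phi(x)=\theta^{-1}x^{1/\rho}$. Put $\ell(x)=\lceil x^{-1/\rho}\rceil$, and say that $\zeta_l$ is *alive* at time $i$ if $l\le i<l+\ell(\zeta_l)$.

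The expected number of points alive in $(0,x]$ at a given time is $\int_0^x\ell\phi\le2x/\theta$. So only finitely many points are alive at time $i$, and $\zeta_i$ is one of them. Let $X_i^0$ be the smallest. It has a density, being one of countably many variables that have densities.

Put $x_0=\theta/4$. With probability at least $1/2$, no point is alive in $(0,x_0]$ at time $0$. Let $B\subset(0,x_0]$, and sum over $l$ the probability that $\zeta_l\in B$ is the only such point. By independence,

$$P(X_0^0\in B)\ge\tfrac12\int_B\ell\phi\ge\tfrac12|B|.$$

**Step 2. The responses.** We shall choose finite measures $\Gamma_h$, $h\ge1$, on $(0,1)\times[0,\infty)$. Their first marginals will be absolutely continuous, and their masses will sum to at most $1/2$.

Independently at each time $i$, and independently of $(\zeta_l)$, proceed as follows. With probability equal to the mass of $\Gamma_h$, draw $(X_i,Y_i)$ from the normalized $\Gamma_h$, and call it a *mark of type $h$*. With the remaining probability, set $(X_i,Y_i)=(X_i^0,0)$. The sequence is stationary, and $X$ has a density which is at least $1/4$ on $(0,x_0]$.

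Recompute the observations at times $i\ge q$ using only the $\zeta_l$ with $l\ge1$. The result is independent of the observations at times $i\le0$. It differs from the original only if some $\zeta_l$ with $l\le0$ is alive at time $q$. Hence

$$\beta(q)\le2\sum_{i\ge q}P(\ell(\zeta_0)>i)=2\sum_{i\ge q}i^{-1-\rho}=O(q^{-\rho}),$$

which is (2.2).

We choose the $\Gamma_h$ recursively, together with finite sets $\mathcal S_h$ of sample sizes. At stage $h$, first take $\varepsilon_h>0$ to the left of the supports of the first marginals of all earlier measures. Require also that $n\varepsilon_h\le x_02^{-h}$ for $n=1$ and for all $n$ in the earlier sets. Then $\Gamma_h$ and $\mathcal S_h$ must satisfy the following.

> **(R)** The mass of $\Gamma_h$ and $\int y^pd\Gamma_h$ are at most $\varepsilon_h$. Its first marginal has compact support in $(0,\varepsilon_h]$. Also $\min\mathcal S_h\ge h$.

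This ensures $EY^p<\infty$.

Let $\Omega_h$ be the event that every $X_i\le\varepsilon_h$ with $1\le i\le\max\mathcal S_h$ either comes from a mark of type $h$ or belongs to $\{\zeta_1,\dots,\zeta_i\}$. It can fail only through a mark of later type, or through a point $\zeta_l\le\varepsilon_h$ with $l\le0$ that is alive at time $1$. So $P(\Omega_h^c)\le2^{-h}+2\varepsilon_h/\theta\to0$.

In Steps 3 and 4 we construct an event $B_h$, determined by $(\zeta_l)$ and the marks of type $h$, such that

$$P(B_h)\ge c,\qquad\max_{n\in\mathcal S_h}\int m_n^r\,d\nu\ge ch\ \text{ on }B_h\cap\Omega_h,\tag{5.9}$$

with $c$ independent of $h$. Since $m\in L_r(\mu)$, this gives $P(\limsup J_{n,r}=\infty)\ge c$. If each $\mathcal S_h$ is a single point, it also excludes convergence in probability.

**Step 3. Failure of a lower bound on $k_n$.** Suppose that the limit inferior in (b), (c) or (d) is zero. Take $\mathcal S_h=\{n\}$, with $n$ far along a subsequence on which the ratio tends to zero. Put $b=n^{-\theta}$. Let $b'=n^{-\theta/2}$ in case (b) and $b'=2b$ otherwise, and put $\Lambda=\log(b'/b)$.

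Under $\Gamma_h$, let $x$ have intensity $2k\phi(x)$ on $[b,2b']$, and let $y=(h/(x\Lambda))^{1/r}$. The mass of $\Gamma_h$ is $O(k/\sqrt n)$ in case (b) and $O(k/n)$ otherwise, so it tends to zero along the subsequence. Moreover,

$$\int y^pd\Gamma_h=\frac{2kh^s}{\theta\Lambda^s}\int_b^{2b'}x^{1/\rho-s}dx\le\begin{cases}Ch^sk/(\log n)^{1/\rho}&\text{in case (b)},\\ Ch^sk/n^{1-s\theta}&\text{otherwise}.\end{cases}$$

Thus (R) holds for large $n$ in the subsequence.

For $x\in[b,b']$ put $w=x^{-1/\rho}/n$, so that $w\le x$. Call $x$ *exposed* if both of the following hold:

- none of $\zeta_1,\dots,\zeta_n$ lies in $[x-w,x+w]$;
- at least $k$ marks of type $h$ fall in $[x,x+w]$ by time $n$.

The first event has probability at least $(1-2w\phi(2x))^n\ge c$. The number of marks in the second is binomial with mean at least $2knw\phi(x)\ge2k$. By Chebyshev's inequality the second event has probability at least $1/2$ for large $k$. The two events are independent, so $P(x\text{ is exposed})\ge c_2$ for a constant $c_2>0$.

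The variable $\Lambda^{-1}\int_b^{b'}1_{\{x\text{ exposed}\}}\,dx/x$ lies in $[0,1]$ and has mean at least $c_2$. Let $B_h$ be the event that it is at least $c_2/2$. Then $P(B_h)\ge c_2/2$.

On $\Omega_h$, all neighbors of an exposed $x$ are marks of type $h$ lying in $(0,2x]$, however ties are broken. Hence $m_n^r\ge h/(2x\Lambda)$ at $x$. Integrating against the density of $X$ gives (5.9).

**Step 4. Failure of (4.1).** Suppose now that $p=r=1$ and $\inf_j\kappa_j>0$, but (4.1) fails for every $A$. Choose $n_j\in[2^j,2^{j+1})$ with $k_{n_j}=K_j$, and put

$$Q=h/\varepsilon_h,\qquad b_j=QK_j/n_j,\qquad\lambda_j=n_jb_j^{1/\theta}\le(Q\kappa_j)^{1/\theta}.$$

By (1.1), $b_j\to0$. Fix $\tau\in(1,1/\theta)$. Every interval $[J,2J]$ is covered by a bounded number of intervals $[J',\tau J']$. The failure of (4.1) for $A=3Q^{1/\theta}$ therefore gives arbitrarily large $J$ with

$$\sum_{J\le j\le\tau J}e^{-3\lambda_j}\ge6.$$

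Let $E_j=\{\zeta_l>b_j\text{ for }1\le l\le n_j\}$. For large $J$ and $j\ge J$, $P(E_j)=(1-\lambda_j/n_j)^{n_j}\ge e^{-2\lambda_j}$.

Select indices from $[J,\tau J]$ greedily. Take a remaining $j$ with the least $\lambda_j$, delete all remaining $i$ with $|i-j|<\lambda_i+1$ (including $j$), and repeat. The indices deleted in one round satisfy

$$\sum_ie^{-3\lambda_i}\le e^{-2\lambda_j}\sum_{i\in\mathbb Z}e^{1-|i-j|}\le6P(E_j).$$

So the sum $\Sigma$ of $P(E_j)$ over the selected indices is at least $1$. Two selected indices $i<j$ satisfy $j-i\ge\max(\lambda_i,\lambda_j)+1$. Hence $n_i/n_j\le2^{-\lambda_j}$, and

$$P(E_i\cap E_j)\le P(E_i)(1-\lambda_j/n_j)^{n_j-n_i}\le e^2P(E_i)P(E_j).$$

The second moment inequality gives

$$P\Big(\bigcup_{J\le j\le\tau J}E_j\Big)\ge\frac{\Sigma^2}{\Sigma+e^2\Sigma^2}\ge\frac1{1+e^2}.$$

Take $\mathcal S_h=\{n_j:J\le j\le\tau J\}$ and $b=\min_{J\le j\le\tau J}b_j$. Let $\Gamma_h$ have mass $\pi=J2^{-J}$, with $x$ uniform on $[b/4,b/2]$ and $y=\varepsilon_h/\pi$. For large $J$, (R) holds and all these $b_j$ are at most $\varepsilon_h$. Also $n_j\pi\le K_j$, because $K_j/n_j\ge c2^{-\theta\tau J}$ and $\theta\tau<1$.

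By Chebyshev's inequality, with probability at least $1-8/J$, at least $n_j\pi/2$ marks of type $h$ have occurred by time $n_j$ for every $j\ge J$. Let $B_h$ be the intersection of this event with $\bigcup_{J\le j\le\tau J}E_j$. Then $P(B_h)\ge1/10$ for large $J$.

On $B_h\cap\Omega_h\cap E_j$, take a query $x\in(0,b_j/2)$ at time $n_j$. Every mark of type $h$ is closer to $x$ than any other observation. Therefore

$$m_{n_j}\ge\frac{\varepsilon_h}\pi\cdot\frac{n_j\pi}{2K_j}=\frac h{2b_j}\quad\text{on }(0,b_j/2),\qquad\text{so}\qquad\int m_{n_j}\,d\nu\ge\frac h{16}.$$

This gives (5.9) and completes the proof of the theorem. ∎

### Proof of corollary

Condition (4.2) is equivalent to $\kappa_j^{1/\theta}\ge c\log j$ for large $j$. With $A=1/c$, the terms in (4.1) are then at most $1/j$, so (d) holds.

Conversely, the regularity assumption gives $\kappa_i\le C\kappa_j$ for $i\le j$. Then (4.1) implies that $J\exp(-CA\kappa_{2J}^{1/\theta})$ is bounded. Hence $\kappa_j^{1/\theta}\ge c\log j$ for large $j$. ∎

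## 6. Examples.

The conditions are asymptotic and concern the worst case, so we illustrate them by examples instead of a simulation.

| $p$ | $1$ | $5/4$ | $3/2$ | $>3/2$ |
|---|---|---|---|---|
| In probability | $n^{1/3}$ | $n^{1/6}$ | $(\log n)^{1/2}$ | any $k\to\infty$ |
| Almost surely | $n^{1/3}(\log\log n)^{2/3}$ | $n^{1/6}$ | $(\log n)^{1/2}$ | any $k\to\infty$ |

Table 1: Smallest admissible order of a regularly growing $k$ for the $L_1$ error, when $\rho=2$.

The common rule $k=\lfloor\sqrt n\rfloor$ gives convergence in probability throughout the class exactly when $s\theta\ge1/2$. It then also gives almost sure convergence, with the single exception $p=r=\rho=1$.

Al-shakh et al. (2022) simulate a Gaussian AR(1) series, whose response is unbounded and therefore outside their theorem. This series is geometrically β-mixing (Mokkadem (1988)) and has all moments. By case (a), $J_{n,r}\to0$ almost surely for every $r\ge1$ and every $k$ satisfying (1.1).

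## 7. Conclusion.

Under polynomial mixing, the number of neighbors needed for an unbounded response is governed by the position of $p/r$ relative to $1+1/\rho$. Above this value Stone's conditions suffice. At this value a power of $\log n$ is needed, and below it a power of $n$. The thresholds are the same for α-mixing and β-mixing. The exact threshold for geometric mixing with $p=r$, and the corresponding problem for random fields, are not settled here.

## Reference.

- Al-shakh, D. A., Deribati, M., Younso, A., Almost sure convergence of the k-NN regression estimate under mixing condition, Arab Journal of Sciences and Research Publishing 8(1) (2022) 102–116.
- Boente, G., Fraiman, R., Robust nonparametric regression estimation for dependent observations, Ann. Statist. 17 (1989) 1242–1256.
- Bradley, R. C., Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surv. 2 (2005) 107–144.
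- Dehling, H., Philipp, W., Almost sure invariance principles for weakly dependent vector-valued random variables, Ann. Probab. 10 (1982) 689–701.
- Devroye, L., Györfi, L., Nonparametric Density Estimation: The L1 View, Wiley, New York (1985).
- Devroye, L., Györfi, L., Krzyżak, A., Lugosi, G., On the strong universal consistency of nearest neighbor regression function estimates, Ann. Statist. 22 (1994) 1371–1385.
- Doukhan, P., Massart, P., Rio, E., The functional central limit theorem for strongly mixing processes, Ann. Inst. H. Poincaré Probab. Statist. 30 (1994) 63–82.
- Gao, Y., Hou, Y., Lin, Z., Nearest-neighbor radii under dependent sampling, arXiv:2605.14343 (2026).
- Györfi, L., Pestov, V. G., Walk, H., Weiss, R., On k-nearest-neighbor regression in metric spaces, arXiv:2610.41896 (2026).
- Irle, A., On consistency in nonparametric estimation under mixing conditions, J. Multivariate Anal. 60 (1997) 123–147.
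- Lovas, A., Tukora, M., Robust nonparametric methods for α-mixing sequences via median-of-means, arXiv:2610.15974 (2026).
- Lu, Z., Cheng, P., Strong consistency of nearest neighbor kernel regression estimation for stationary dependent samples, Sci. China Ser. A 41 (1998).
- Merlevède, F., Peligrad, M., Rio, E., Bernstein inequality and moderate deviations under strong mixing conditions, High Dimensional Probability V, IMS Collections 5 (2009) 273–292.
- Mokkadem, A., Mixing properties of ARMA processes, Stochastic Process. Appl. 29 (1988) 309–315.
- Stone, C. J., Consistent nonparametric regression, Ann. Statist. 5 (1977) 595–645.
- Walk, H., Strong consistency of kernel estimates of regression function under dependence, Statist. Probab. Lett. 80 (2010) 1147–1156.
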